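# Independency relationships in singly connected networks with hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Campos (1998) characterized by eleven axioms the dependency models that are isomorphic to a polytree, all of whose nodes are observed. We remove this last restriction. A model is the restriction of d-separation in a polytree to some of its nodes if, and only if, it verifies nine of those axioms and one new axiom. These ten axioms are plain clauses, and they derive every implication between d-separation statements that is valid in polytrees. A semi-graphoid belongs to this class exactly when all its minors on at most five variables do, and five cannot be lowered. We prove that the new set of axioms is minimal, and that the original set is minimal too, which de Campos left open. Finally, a representing polytree can be learnt from an optimal number, up to a constant factor, of pairwise independency tests.

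*Keywords:* graphical models, independency relationships, polytrees, hidden variables, Ptolemaic graphs.

## 1. Introduction

A graph can replace a list of independency statements only if the list has the right structure, and an axiomatic characterization says what that structure is. Pearl and Paz (1985) gave one for undirected graphs. De Campos (1998) gave one for polytrees, the directed acyclic graphs (dags) without undirected cycles.

His theorem requires every node to be a variable of the model. Hiding just one node can take us outside its scope: if $h$ is hidden in $1\to2\leftarrow h\to3\leftarrow4$, no dag on the other four nodes displays their independencies. It follows that neither dags nor polytrees can be characterized by ordinary clauses, since clauses survive the deletion of variables (Studený 2005, Li 2008). Accordingly, two of de Campos's axioms have premises that quantify over all conditioning sets.

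Li (2008) and de Waal (2008) drew attention to the larger class of restrictions of dag models. For general dags, no bounded set of Horn clauses is complete (Geiger 1987). Sadeghi (2017) characterized faithfulness to dags and to mixed graphs that accommodate hidden variables. His conditions ask for the existence of a suitable preorder, and do not say when the underlying dag can be a polytree.

Two other works are close to ours. Sepehr and Materassi (2019) assume that the data come from a polytree, and recover it under degree conditions on the hidden nodes. Huber *et al.* (2023), working in phylogenetics, showed that the graphs recording which leaves of a polytree share an ancestor are the Ptolemaic graphs. In our terms, this describes the statements with empty conditioning set.

Our main aim is to characterize the whole independency relation of a polytree with arbitrary hidden nodes. Section 2 fixes the notation. Section 3 proves the characterization (Theorem 2), recovers de Campos's theorem from the same construction, and gives the five-variable criterion. Section 4 proves that both sets of axioms are minimal. Section 5 presents the learning algorithm, and Section 6 contains some final remarks. The lemmas are proved in the Appendix.

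## 2. Preliminaries

A *dependency model* $M=(U,I)$ assigns a truth value to $I(X,Y|Z)$ for all pairwise disjoint subsets $X,Y,Z$ of a finite set $U$. We put $n=|U|\ge1$. Statements with $X$ or $Y$ empty are true by convention. Lowercase letters denote single variables, and $I(\alpha,\beta|Z)$ is called an *elementary* statement of *order* $|Z|$.

For disjoint $T,S\subseteq U$, the *minor* $M[T|S]$ is the model on $T$ in which $(X,Y|Z)$ has the truth value of $I(X,Y|Z\cup S)$ (Matúš 1997). The *restriction* $M[T]$ is $M[T|\emptyset]$. Two variables are *inseparable* if they are dependent given every set.

These are the axioms of de Campos (1998). Each is required for all arguments that make its statements well formed.

- **(P1) Symmetry:** $I(X,Y|Z)\Rightarrow I(Y,X|Z)$.
- **(P2) Decomposition/composition:** $I(X,Y\cup W|Z)\Leftrightarrow I(X,Y|Z)$ and $I(X,W|Z)$.
- **(P3) Intersection:** $I(X,Y|Z\cup W)$ and $I(X,W|Z\cup Y)\Rightarrow I(X,Y\cup W|Z)$.
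- **(P4) Weak union:** $I(X,Y\cup W|Z)\Rightarrow I(X,W|Z\cup Y)$.
- **(P5) Contraction:** $I(X,W|Z\cup Y)$ and $I(X,Y|Z)\Rightarrow I(X,Y\cup W|Z)$.
- **(P6) Weak transitivity:** $I(X,Y|Z)$ and $I(X,Y|Z\cup\gamma)\Rightarrow I(X,\gamma|Z)$ or $I(\gamma,Y|Z)$.
- **(P7) Semi-strong union:** $I(\alpha,\beta|Z)$ and $\neg I(\alpha,\beta|\emptyset)\Rightarrow I(\alpha,\beta|Z\cup W)$.
- **(P8) Semi-strong atriangularity:** if $\gamma$ is inseparable from both $\alpha$ and $\beta$, then $I(\alpha,\beta|\gamma)$ or $I(\alpha,\beta|\emptyset)$.
- **(P9) Shrinkage:** $I(\alpha,\beta|Z_1\cup Z_2)\Rightarrow I(\alpha,\beta|Z_1)$ or $I(\alpha,\beta|Z_2)$.
- **(P10) Blocking:** if $\gamma$ is inseparable from both $\alpha$ and $\beta$, then $I(\alpha,\delta|\gamma\cup\beta)$ or $I(\delta,\beta|\gamma\cup\alpha)$ or $I(\alpha\cup\beta,\delta|\emptyset)$.
- **(P11) Marginal chordality:** $I(\alpha,\beta|\emptyset)$ and $I(\gamma,\delta|\emptyset)\Rightarrow I(\alpha,\beta|\gamma)$ or $I(\alpha,\beta|\delta)$.

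A *semi-graphoid* verifies P1, P4, P5 and the forward half of P2. Axioms P1 and P2 give

$$I(X,Y|Z)\iff I(\alpha,\beta|Z)\ \text{ for all }\alpha\in X,\ \beta\in Y. \tag{1}$$

From P2, P4 and P5 we obtain (2) below, and (3) follows with P1 and P6:

$$\text{if } I(X,W|Z),\ \text{ then }\quad I(X,Y|Z)\iff I(X,Y|Z\cup W); \tag{2}$$

$$\text{if } I(\alpha,\beta|Z\cup\gamma),\ \text{ then }\quad I(\alpha,\beta|Z)\iff I(\alpha,\gamma|Z)\text{ or }I(\gamma,\beta|Z). \tag{3}$$

We also use a standard reduction to single variables (cf. Lněnička and Matúš 2007).

**Lemma 1.** *(a) A model verifying P1 and P2, and verifying P3–P6 when $X,Y,W$ are singletons, verifies P3–P6. (b) A semi-graphoid verifying P2 when $X,Y,W$ are singletons verifies P2.*

A *chain* is a sequence of distinct nodes in which consecutive nodes are adjacent. Polytrees need not be connected, and each node counts as its own ancestor and descendant. In a dag, a chain is *active* given $Z$ if each of its head to head nodes has a descendant in $Z$ and none of its other interior nodes is in $Z$. We write $\langle X,Y|Z\rangle_D$ (d-separation) if no chain of $D$ from $X$ to $Y$ is active given $Z$. This relation verifies P1–P6 (Pearl 1988), and these six axioms pass to minors. A *trek* is a chain without head to head nodes.

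The *gem* consists of a chordless chain on four nodes and a fifth node adjacent to all of them. An undirected graph, connected or not, is *Ptolemaic* if it has no chordless cycle of length at least four and no induced gem (Howorka 1981).

## 3. Hidden variables: independency relationships in polytrees

### 3.1. *Axiomatic characterization*

**Definition 1.** *A polytree $D$ whose node set contains $U$* represents *$M=(U,I)$ if $I(X,Y|Z)\Leftrightarrow\langle X,Y|Z\rangle_D$ for all disjoint $X,Y,Z\subseteq U$. We then call $M$ a* polytree marginal. *The nodes in $U$ are* observed *and the others are* hidden. *If $D$ can be chosen without hidden nodes, $M$ is* polytree-isomorphic.

Axioms P8 and P10 can fail when nodes are hidden. We replace them by the following one.

- **(E) Expansion:** $\neg I(\alpha,\beta|\gamma)$ and $I(\alpha,\beta|Z_1)$ and $I(\alpha,\beta|Z_2)\Rightarrow I(\alpha,\beta|Z_1\cup Z_2)$.

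Thus, if two variables are dependent given some single variable, their separating sets are closed under union. Let

$$\mathcal L=\{\text{P1},\dots,\text{P7},\ \text{P9},\ \text{P11},\ \text{E}\}.$$

We first show that $\mathcal L$ is necessary, even if a set $S$ of *selection* nodes is always instantiated.

**Proposition 1.** *Let $U$ and $S$ be disjoint sets of nodes of a polytree $D$. The model on $U$ defined by $I(X,Y|Z)\Leftrightarrow\langle X,Y|Z\cup S\rangle_D$ verifies $\mathcal L$.*

*Proof.* Only P7, P9, P11 and E need checking. Fix $\alpha,\beta$. If no chain joins them, or if their chain has an interior node in $S$ that is not head to head, they are independent given every set, and the four conclusions hold.

Otherwise, let $Q$ be the set of interior nodes of the chain that are not head to head. Let $C_1,\dots,C_k$ be the sets of descendants of those head to head nodes that have no descendant in $S$. A directed path from a head to head node leaves the chain at once and cannot return to it, so the $C_i$ are pairwise disjoint. Moreover,

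$$\neg I(\alpha,\beta|Z)\iff Z\cap Q=\emptyset\ \text{ and }\ Z\cap C_i\ne\emptyset\text{ for all }i.$$

The sets $Z$ satisfying this condition are closed under union, which is P9. If $\neg I(\alpha,\beta|\emptyset)$, then $k=0$, and P7 follows.

If $\neg I(\alpha,\beta|\gamma)$, then $k\le1$. Given two separating sets, either one of them meets $Q$, or $k=1$ and both miss $C_1$. Their union therefore separates, which is E.

Finally, suppose $I(\alpha,\beta|\emptyset)$, $\neg I(\alpha,\beta|\gamma)$ and $\neg I(\alpha,\beta|\delta)$. Then $k=1$ and $\gamma,\delta\in C_1$. The chain between $\gamma$ and $\delta$ is a trek inside $C_1$, so it avoids $S$. Hence $\neg I(\gamma,\delta|\emptyset)$, which proves P11. □

For the converse, we shall cut the model into pieces at single variables, represent each piece, and join the resulting polytrees.

**Definition 2.** *Let $M$ verify P1–P6.*

- *$H_Z$ is the undirected graph on $U\setminus Z$ in which $\alpha$ and $\beta$ are adjacent when $\neg I(\alpha,\beta|Z)$. We write $H=H_\emptyset$, and $N(\gamma)$ for the set of neighbours of $\gamma$ in $H$.*
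- *$\gamma$* screens *$\alpha$ from $\beta$ given $Z$ if $\neg I(\alpha,\beta|Z)$ and $I(\alpha,\beta|Z\cup\gamma)$. The set of triples $(\alpha,\gamma,\beta)$ for which this holds with $Z=\emptyset$ is denoted by $\Sigma$.*
- *$M$ has the* cut property *if, whenever $\gamma$ screens $\alpha$ from $\beta$ given some set, $\alpha$ and $\beta$ lie in different components of $H_\gamma$.*

If no edge of $H_Z$ joins two disjoint sets $A,B\subseteq U\setminus Z$, then (1) and P4 give

$$I(\alpha,\beta|Z\cup W)\quad\text{for all }\alpha\in A,\ \beta\in B,\ W\subseteq(A\cup B)\setminus\{\alpha,\beta\}. \tag{4}$$

In particular, variables in different components of $H_Z$ are independent given every superset of $Z$. From (3) we also have

$$(\alpha,\gamma,\beta)\in\Sigma\iff \alpha,\beta\in N(\gamma)\text{ and }I(\alpha,\beta|\gamma). \tag{5}$$

The next lemma is a familiar use of weak transitivity (cf. Peña 2007, 2013).

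**Lemma 2.** *Let $M$ verify P1–P6, and let $t_0\cdots t_m$, $m\ge1$, be a chordless chain of $H_Z$ with set of interior nodes $R$. For $R'\subseteq R$, $I(t_0,t_m|Z\cup R')$ holds if, and only if, $R'\neq R$.*

The following local axioms will be needed in Section 3.2. Note that P9′ is a special case of P9.

- **(P7′)** $\neg I(\alpha,\beta|Z)$ and $I(\alpha,\beta|Z\cup\gamma)\Rightarrow I(\alpha,\beta|Z\cup\gamma\cup\delta)$.
- **(P9′)** $I(\alpha,\beta|Z\cup\gamma\cup\delta)\Rightarrow I(\alpha,\beta|Z\cup\gamma)$ or $I(\alpha,\beta|Z\cup\delta)$.

**Lemma 3.** *A model verifying P1–P6, P9′, and at least one of P7 and P7′, has the cut property.*

The cut property allows us to check a representation by looking only at treks.

**Proposition 2.** *A model $M$ with P1–P6 and the cut property is determined by $H$ and $\Sigma$. A polytree whose nodes include $U$ represents $M$ if, and only if:*

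- *(R1) two observed nodes are joined by a trek exactly when they are adjacent in $H$;*
- *(R2) for each such pair $\alpha,\beta$ and each other observed node $\gamma$, $I(\alpha,\beta|\gamma)$ holds exactly when $\gamma$ lies on that trek.*

*Proof.* If $\alpha,\beta\in N(\gamma)$, the value of $I(\alpha,\beta|\gamma)$ is given by (5). Otherwise it equals that of $I(\alpha,\beta|\emptyset)$, by (2). So $H$ and $\Sigma$ determine all the graphs $H_\gamma$.

We claim that $\neg I(\alpha,\beta|Z)$ holds if, and only if:

- (i) some chain of $H$ from $\alpha$ to $\beta$ has all its interior nodes in $Z$; and
- (ii) for each $\gamma\in Z$, $\alpha$ and $\beta$ lie in the same component of $H_\gamma$.

Both conditions are necessary by (4). Conversely, a shortest chain as in (i) is chordless, so Lemma 2 gives $\neg I(\alpha,\beta|R)$ for some $R\subseteq Z$. Add the elements of $Z\setminus R$ one at a time. By (ii) and the cut property, none of them screens $\alpha$ from $\beta$, so the dependency persists. This proves the claim, and by (1) the model is determined.

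The model induced on $U$ by a polytree also has P1–P6 and the cut property, by Proposition 1 and Lemma 3. Conditions R1 and R2 say that it has the same $H$ and $\Sigma$ as $M$. □

We need two graphical lemmas. Apart from the count of hidden nodes, the second is the existence half of Theorem 6.4 of Huber *et al.* (2023). We give a short constructive proof of it for use in Section 5.

**Lemma 4.** *Let $\gamma$ be an observed node of a polytree. Suppose that any two other observed nodes joined to $\gamma$ by treks are joined to each other by a trek. By deleting and reversing arrows, we can obtain a polytree in which $\gamma$ has no parents and the same chains are treks between observed nodes.*

**Lemma 5.** *For every Ptolemaic graph $H$ on $U$, there is a polytree satisfying R1, with at most $2n-1$ hidden nodes, in which every observed node has exactly one adjacent node.*

A *split* of $M$ is a partition $U=A\cup\gamma\cup B$ with $A,B\neq\emptyset$ and $I(A,B|\gamma)$. Under the cut property, each $(\alpha,\gamma,\beta)\in\Sigma$ yields a split: take for $A$ the component of $\alpha$ in $H_\gamma$.

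**Proposition 3.** *Let $M$ have P1–P6 and the cut property, let $H$ have no chordless cycle of length four, and let $(A,\gamma,B)$ be a split.*

*(a) If $\alpha,\alpha'\in A\cup\gamma$ are adjacent in $H$, then $\neg I(\alpha,\alpha'|\delta)$ for all $\delta\in B$. The same holds with $A$ and $B$ exchanged.*

*(b) If $M[A\cup\gamma]$ and $M[B\cup\gamma]$ are represented by polytrees with $h_A$ and $h_B$ hidden nodes, then $M$ is represented by a polytree with $h_A+h_B$ hidden nodes.*

*Proof.* By (3), for $\alpha\in A$ and $\beta\in B$,

$$\alpha\text{ and }\beta\text{ are adjacent in }H\iff\alpha,\beta\in N(\gamma). \tag{6}$$

(a) First let $\alpha'=\gamma$. Since $I(\alpha,\delta|\gamma)$ holds, $I(\alpha,\gamma|\delta)$ would give $I(\alpha,\gamma|\emptyset)$ by P3 and P2, contrary to adjacency.

Now let $\alpha,\alpha'\in A$, and suppose $I(\alpha,\alpha'|\delta)$. Then $(\alpha,\delta,\alpha')\in\Sigma$. By (5) both variables are in $N(\delta)$, and by (6) both are in $N(\gamma)$. The first case shows that $\alpha\gamma\alpha'$ is a chain of $H_\delta$, which contradicts the cut property.

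(b) If both $N(\gamma)\cap A$ and $N(\gamma)\cap B$ contained a non-adjacent pair, (6) would give a chordless cycle of length four. So we may assume that $N(\gamma)\cap B$ is complete in $H$.

Let $D_A$ and $D_B$ be the two polytrees, with only $\gamma$ in common. The restrictions inherit P1–P6 and the cut property. By Lemma 4 and Proposition 2, we may therefore assume that $\gamma$ has no parents in $D_B$. The union $D$ of $D_A$ and $D_B$ is a polytree, and we check R1 and R2 for it.

The chain between two variables of $A\cup\gamma$, if it exists, lies in $D_A$. This gives R1 for such a pair, and R2 when the third variable is in $A\cup\gamma$. When it is in $B$, R2 follows from (a). Pairs in $B\cup\gamma$ are treated in the same way.

Let $\alpha\in A$ and $\beta\in B$. A chain between them passes through $\gamma$ and is not head to head there. So they are joined by a trek exactly when both are joined to $\gamma$ by treks, and R1 follows from (6).

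Suppose they are adjacent in $H$. R2 is clear for the third variable $\gamma$. For $\delta\in B\setminus\{\beta\}$ we have $I(\alpha,\beta|\delta\cup\gamma)$ by (4), and $\neg I(\alpha,\gamma|\delta)$ by (a). By (3), $I(\alpha,\beta|\delta)$ is then equivalent to $I(\gamma,\beta|\delta)$. The latter holds exactly when $\delta$ lies on the trek from $\gamma$ to $\beta$, that is, on the trek from $\alpha$ to $\beta$. The case $\delta\in A\setminus\{\alpha\}$ is symmetric. □

**Theorem 1.** *If $M$ has P1–P6 and the cut property, and $H$ is Ptolemaic, then $M$ is represented by a polytree with at most $3(n-1)$ hidden nodes.*

*Proof.* We use induction on $n$. The case $n=1$ is trivial, so let $n\ge2$.

If $\Sigma=\emptyset$, take the polytree of Lemma 5. No observed node is interior to a chain, so R2 holds as well as R1. There are at most $2n-1\le3(n-1)$ hidden nodes.

If $\Sigma\ne\emptyset$, there is a split $(A,\gamma,B)$. Both restrictions inherit the hypotheses and have fewer variables. Induction and Proposition 3 give a representation with at most $3|A|+3|B|=3(n-1)$ hidden nodes. □

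We can now prove the main result.

**Theorem 2.** *A dependency model is a polytree marginal if, and only if, it verifies P1–P7, P9, P11 and E. In that case $3(n-1)$ hidden nodes suffice.*

*Proof.* Necessity is Proposition 1. For sufficiency, Lemma 3 gives the cut property, so by Theorem 1 it remains to show that $H$ is Ptolemaic.

For a chordless cycle $\alpha\gamma\beta\delta$ we would have $I(\alpha,\beta|\emptyset)$ and $I(\gamma,\delta|\emptyset)$. Lemma 2 would give $\neg I(\alpha,\beta|\gamma)$ and $\neg I(\alpha,\beta|\delta)$, contradicting P11.

A longer chordless cycle, or an induced gem, contains a chordless chain $t_0\cdots t_m$ with $m\ge3$ and another node $\gamma$ adjacent to both its ends. By Lemma 2, $\neg I(t_0,t_m|\gamma)$. By the same lemma, each of $\{t_1\}$ and $\{t_2,\dots,t_{m-1}\}$ separates $t_0$ from $t_m$, but their union does not. This contradicts E. □

**Corollary 1.** *Every model obtained from a polytree with both hidden and selection nodes is a polytree marginal. In particular, polytree marginals are closed under minors.*

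*Proof.* Combine Proposition 1 and Theorem 2. □

**Corollary 2.** *Let $\Gamma$ and $\Delta$ be sets of statements over $U$. The implication "if all of $\Gamma$ hold, then some member of $\Delta$ holds" is valid in every polytree whose nodes include $U$ if, and only if, it follows by propositional logic from the instances of $\mathcal L$ over $U$.*

*Proof.* By Theorem 2, the truth assignments satisfying these instances are exactly those induced by such polytrees. □

The same induction also gives the fully observed case.

**Corollary 3** (de Campos 1998, sufficiency in Theorem 6). *A model verifying P1–P11 is polytree-isomorphic.*

*Proof.* As above, the cut property holds and $H$ has no chordless cycle of length four. By P9, two variables are inseparable exactly when they are dependent given every set of size at most one.

If $\Sigma\neq\emptyset$, take a split. By Proposition 3(a), a pair that is inseparable in one of the two restrictions is inseparable in $M$. So the restrictions verify P1–P11, and induction and Proposition 3(b) apply with $h_A=h_B=0$.

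If $\Sigma=\emptyset$, all pairs adjacent in $H$ are inseparable, so P8 excludes triangles. A chain $\alpha\gamma\beta\delta$ would then be chordless, and would violate P10 by Lemma 2. Hence each component of $H$ is a star. Directing its edges towards its centre gives R1 and R2. □

### 3.2. *Characterization by minors*

For an undirected graph $G$ on $U$, let $M(G)$ be its *covariance graph model* (Kauermann 1996). It satisfies (1), and $\neg I(\alpha,\beta|Z)$ holds exactly when some chain of $G$ from $\alpha$ to $\beta$ has its interior in $Z$.

This is d-separation in the dag having one hidden common parent for each edge of $G$, so P1–P6 hold. Independencies persist when the conditioning set shrinks, so P7 and P9 hold in $M(G)$ and in all its minors. Moreover $H=G$, and P11 holds if $G$ has no chordless cycle of length four.

**Theorem 3.** *A semi-graphoid is a polytree marginal if, and only if, all its minors on at most five variables are. This is false with four in place of five.*

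*Proof.* Necessity is Corollary 1. Conversely, the minors on three variables and Lemma 1 give P1–P6. Axioms P7′ and P9′ are instances of P7 and P9 in $M[\{\alpha,\beta,\gamma,\delta\}|Z]$. So Lemma 3 gives the cut property.

By the proof of Theorem 2, restrictions to five variables have Ptolemaic graphs, so $H$ has no induced gem. Suppose that $t_1\cdots t_m$, $m\ge4$, is a chordless cycle of $H$, and put $Z=\{t_5,\dots,t_m\}$. Neither $t_2$ nor $t_3$ has a neighbour in $Z$. By (1) and (2), a pair in $\{t_1,\dots,t_4\}$ containing one of them is adjacent in $H_Z$ exactly when it is adjacent in $H$. By Lemma 2, $t_1$ and $t_4$ are adjacent in $H_Z$. So the graph of $M[\{t_1,\dots,t_4\}|Z]$ is a chordless cycle, which is impossible. Thus $H$ is Ptolemaic, and Theorem 1 applies.

For the last assertion, let $G$ be the gem with chain $1234$ and fifth node $5$. As $G$ is not Ptolemaic, $M(G)$ is not a polytree marginal. Each minor $M(G)[T|S]$ with $|T|\le4$ has P1–P6 and the cut property. Its graph is not a chordless cycle of length four:

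- if $5\in S$, the graph is complete;
- if $5\in T$, one node is adjacent to all the others;
- otherwise, it has fewer than four nodes or is the chain $1234$.

By Theorem 1, all these minors are polytree marginals. □

Every probability distribution defines a semi-graphoid, so Theorem 3 needs no distributional assumption.

## 4. Minimality of the sets of axioms

A set of axioms is *minimal* if none of them follows from the others. De Campos (1998) proved this for his undirected axioms and, at the end of his Section 5, left it open for P1–P11.

**Theorem 4.** *Both P1–P11 and $\mathcal L$ are minimal.*

*Proof.* For each axiom in either set, we give a model violating it and verifying the rest of that set. We write $[\alpha\beta|Z]$ for an elementary statement together with its symmetrical image. Except in the first two rows of the table, we list the true elementary statements and define the others by (1), so that P1 and P2 hold.

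For singleton arguments, the premise of each of P3–P6 amounts to two distinct elementary statements in one minor on three variables. A minor with at most one true elementary statement therefore verifies these instances vacuously. We use this together with Lemma 1(a).

*Axioms P1–P6 and P8.* On at most three variables, P7, P9, P10, P11 and E hold automatically. Consider the following models.

| Violated | $n$ | True statements |
|---|---|---|
| P1 | 2 | only $I(1,2\vert\emptyset)$ |
| P2 | 3 | only $[12\vert\emptyset]$, $[13\vert\emptyset]$, without applying (1) |
| P3 | 3 | $[12\vert3]$, $[13\vert2]$ |
| P4 | 3 | $[12\vert\emptyset]$, $[13\vert\emptyset]$ |
| P5 | 3 | $[12\vert3]$, $[13\vert\emptyset]$ |
| P6 | 3 | $[12\vert\emptyset]$, $[12\vert3]$ |
| P8 | 3 | none |

A non-trivial premise of each of P3–P6 occurs only in its own row, where the conclusion fails. The premise of P8 occurs only in the last two rows, and its conclusion holds in the row for P6.

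*Axiom P7.* Let $U=\mathbb Z_5$, and take the statements $[\alpha\beta|\gamma]$ with $\alpha\ne\beta$ and $\alpha+\beta=2\gamma$. Each pair has exactly one separating set, which is a singleton. So P7 fails, P9 and E hold, and P8, P10 and P11 are vacuous.

The premises of P5 and P6 need statements of different orders. That of P4 needs $\alpha+\beta=\alpha+\gamma$. That of P3 needs $\alpha+\beta=2\gamma$ and $\alpha+\gamma=2\beta$, whence $3(\beta-\gamma)=0$. The last two cases force $\beta=\gamma$, so none of these premises occurs.

*Axiom P9 in P1–P11.* We combine covariance graph statements with statements of full order, as in the double Markovian models of Boege *et al.* (2023). Let $G$ be the cycle $123456$, and add to $M(G)$ the statements

$$[12|3456],\qquad[34|1256],\qquad[56|1234].$$

P9 fails, because neither $\{3,4\}$ nor $\{5,6\}$ separates $1$ from $2$.

Up to rotation, a minor on three variables that contains a new statement is $M[\{1,2,k\}|S]$, where $S$ consists of the other three variables. The chains $1,6,\dots,k$ and $2,3,\dots,k$ of $G$ have their interiors in $S$. So the new statement is the only true elementary statement of this minor. All other minors on three variables are as in $M(G)$, and P3–P6 follow.

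A marginally dependent pair is separated, if at all, only by the set of all other variables, so P7 holds. Statements of order at most one are as in $M(G)$, so P11 holds. The inseparable pairs are $23$, $45$ and $61$. They are disjoint, so P8 and P10 are vacuous.

*Axiom P9 in $\mathcal L$.* Take four variables and the single statement $[12|34]$.

*Axiom P10.* Take $M(G)$ for the chain $G=1234$. It verifies P1–P7, P9 and P11. The inseparable pairs are the edges, so P8 follows from $I(1,3|\emptyset)$ and $I(2,4|\emptyset)$. P10 fails for $(\alpha,\gamma,\beta,\delta)=(1,2,3,4)$.

*Axiom P11.* Let $U=\{a_1,a_2,b_1,b_2,c\}$. Take $[a_1a_2|\emptyset]$, $[b_1b_2|\emptyset]$, and all $[a_ib_j|Z]$ with $c\in Z$. The first two statements violate P11.

A minor $M[T|S]$ with $c\in S$ is a minor of the model of the polytree $a_1\to a_2$, $b_1\to b_2$. Every other minor on three variables has at most one true elementary statement. Hence P3–P6 hold.

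The separating sets of a pair are either none, or only $\emptyset$, or all sets containing $c$. This gives P7, P9 and E. The inseparable pairs are those containing $c$, so $\gamma=c$ in P8 and P10, and P8 is immediate. In P10, at least one of $\alpha,\beta$ carries a different letter from $\delta$, so one of the first two alternatives holds.

*Axiom E.* For the gem $G$, the model $M(G)$ verifies P1–P7, P9 and P11. It is not a polytree marginal, so it violates E by Theorem 2. □

## 5. Hidden variables: a learning algorithm

Tests of order at most one were used for fully observed polytrees by Huete and de Campos (1993) and by de Campos (1998), whose exact algorithm makes $O(n^3)$ of them. Such tests also suffice with hidden nodes, without degree conditions, if we ask only for some polytree that represents the model. We assume that the tests are answered correctly.

**Hidden Polytree Algorithm**

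1. Test $I(\alpha,\beta|\emptyset)$ for every pair, obtaining $H$.
2. For each $\gamma$, divide $N(\gamma)$ into classes, taking its elements $\alpha$ in turn:
   - test $I(\alpha,\rho|\gamma)$ for one representative $\rho$ of each existing class;
   - put $\alpha$ in the class for which the test is false, or in a new class if there is none.
3. Let $\Sigma$ consist of the triples $(\alpha,\gamma,\beta)$ with $\alpha,\beta$ in different classes of $N(\gamma)$. Compute the graphs $H_\gamma$ by (2) and (5).
4. Return the polytree constructed in the proof of Theorem 1.

**Theorem 5.** *Given a polytree marginal, the algorithm returns a representing polytree in polynomial time, using at most $\frac52n(n-1)$ elementary tests of order at most one. Any algorithm for this task that uses elementary tests, of any order, needs at least $\frac12n(n-1)$ tests in the worst case.*

*Proof.* By (5) and the cut property, two members of $N(\gamma)$ are independent given $\gamma$ exactly when they lie in different components of $H_\gamma$. So step 2 finds the non-empty intersections of these components with $N(\gamma)$, and step 3 is correct. Step 4 needs no further tests. It performs fewer than $n$ splits and applies Lemmas 4 and 5 to graphs with $O(n)$ nodes, which takes polynomial time.

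Let $k_\gamma$ be the number of classes in $N(\gamma)$. Fix a representing polytree $D$, and choose a base node in each of its components. By R2, representatives of different classes lie in different branches of $D$ at $\gamma$. At least $k_\gamma-1$ of these branches do not contain the base node. Each such branch contains an observed node $\delta$ for which $\gamma$ is the next observed node on the chain to the base.

Since $\delta$ determines $\gamma$, we have $\sum_\gamma(k_\gamma-1)\le n$. Step 2 thus makes at most $(n-1)\sum_\gamma k_\gamma\le2n(n-1)$ tests, and step 1 makes $\frac12n(n-1)$.

For the lower bound, consider the model in which all statements are true. If some pair $\alpha,\beta$ is never tested, the answers also fit the polytree whose only arrow is $\alpha\to\beta$. □

## 6. Concluding remarks

Ten independent clauses describe d-separation in polytrees, whichever nodes are hidden or selected. Given the other nine, expansion is exactly what must replace the two axioms of de Campos that mention inseparability.

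Our results concern independency statements only. A distribution whose dependency model is a polytree marginal need not be the marginal of a distribution that factorizes over the polytree, since hidden nodes can impose further constraints. We have not studied these constraints or the effect of errors in the tests. It would also be interesting to know whether the marginals of other restricted classes of dags admit finite sets of clauses.

## Appendix: proof of lemmas

**Proof of Lemma 1.** (a) If the conclusion of P6 fails, (1) provides $\alpha\in X$ and $\beta\in Y$ with $\neg I(\alpha,\gamma|Z)$ and $\neg I(\gamma,\beta|Z)$. This contradicts the singleton case. For P3–P5, by (1) we may take $X=\{\alpha\}$.

For P4, move the elements of $Y$ into the conditioning set one at a time, using (1) and the singleton case.

For P5, let $Y=\{y_1,\dots,y_k\}$. By P2 and P4, $I(\alpha,y_i|Z\cup\{y_1,\dots,y_{i-1}\})$ for each $i$. For $w\in W$, the singleton case then removes $y_k,\dots,y_1$ successively from $I(\alpha,w|Z\cup Y)$. Now apply (1).

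For P3, call a set $T$ *good* if $I(\alpha,t|Z\cup(T\setminus\{t\}))$ for all $t\in T$. The premise and P4 show that $Y\cup W$ is good. By the singleton case, deleting an element from a good set leaves a good set. So every singleton in $Y\cup W$ is good, and (1) gives the conclusion.

(b) It is enough to prove the backward half of (1). Suppose $I(\alpha,\beta|Z)$ for all $\alpha\in X$ and $\beta\in Y$. We show that $I(\alpha,\beta|Z\cup R)$ for all such pairs and all $R\subseteq(X\cup Y)\setminus\{\alpha,\beta\}$, by induction on $|R|$.

Write $R=R'\cup\delta$ with $\delta\notin R'$. By symmetry, assume $\delta\in Y$. Singleton composition and P4, applied to $I(\alpha,\beta|Z\cup R')$ and $I(\alpha,\delta|Z\cup R')$, give the induction step. Repeated contraction now yields $I(\alpha,Y|Z\cup R)$ for $R\subseteq X\setminus\{\alpha\}$, and then $I(X,Y|Z)$. □

**Proof of Lemma 2.** If $t_i\in R\setminus R'$, apply (4) with $A=\{t_0,\dots,t_{i-1}\}$ and $B=\{t_{i+1},\dots,t_m\}$.

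We prove $\neg I(t_0,t_m|Z\cup R)$ by induction on $m$. For $m=1$ this is the definition of $H_Z$. For $m\ge2$, put $Z'=Z\cup\{t_1,\dots,t_{m-2}\}$. By induction, $\neg I(t_0,t_{m-1}|Z')$. As $t_m$ has no neighbour in $H_Z$ among $t_1,\dots,t_{m-2}$, (1) and (2) give $\neg I(t_{m-1},t_m|Z')$. The first part gives $I(t_0,t_m|Z')$. By P6, $\neg I(t_0,t_m|Z'\cup t_{m-1})$. □

**Proof of Lemma 3.** Let $\gamma$ screen $\alpha$ from $\beta$ given $Z$. We use induction on $|Z|$.

*The case $Z=\emptyset$ under P7.* If $\alpha$ and $\beta$ were connected in $H_\gamma$, Lemma 2 applied to a shortest chain would give $\neg I(\alpha,\beta|\gamma\cup R)$ for some $R$. This contradicts P7.

*The case $Z=\emptyset$ under P7′.* We prove a more general assertion: if $\gamma$ screens $t_0$ from $t_m$ given $W$, then $H_{W\cup\gamma}$ has no chain $t_0\cdots t_m$. Take a counterexample with $m$ least, over all $W$ and all end nodes. The chain is chordless and $m\ge2$. If $m=2$, Lemma 2 gives $\neg I(t_0,t_2|W\cup\gamma\cup t_1)$, contrary to P7′.

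So $m\ge3$, and $I(t_1,t_m|W\cup\gamma)$. We also have $I(t_1,t_m|W)$, since otherwise $t_1\cdots t_m$ would be a shorter counterexample. By (2), $\gamma$ screens $t_0$ from $t_m$ given $W\cup t_1$.

But $t_0t_2\cdots t_m$ is a chain of $H_{W\cup t_1\cup\gamma}$. Its first edge is given by Lemma 2. For $i\ge2$, the edge $t_it_{i+1}$ persists by (2), because $I(t_{i+1},t_1|W\cup\gamma)$. This is a shorter counterexample, a contradiction.

*The induction step.* Write $Z=Z'\cup\delta$ with $\delta\notin Z'$. By P9′, $I(\alpha,\beta|Z'\cup\gamma)$. If $\neg I(\alpha,\beta|Z')$, the induction hypothesis applies. So assume $I(\alpha,\beta|Z')$.

Since $\neg I(\alpha,\beta|Z'\cup\delta)$, (2) gives $\neg I(\alpha,\delta|Z')$ and $\neg I(\delta,\beta|Z')$. Apply P6 to $I(\alpha,\beta|Z')$ and $I(\alpha,\beta|Z'\cup\gamma)$. Exchanging $\alpha$ and $\beta$ if necessary, we get $I(\alpha,\gamma|Z')$. Then (2) gives $\neg I(\alpha,\delta|Z'\cup\gamma)$, so by (4) $\alpha$ and $\delta$ lie in the same component of $H_\gamma$.

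Next, P6 applied to $I(\alpha,\beta|Z'\cup\gamma)$ and $I(\alpha,\beta|Z'\cup\gamma\cup\delta)$ gives $I(\delta,\beta|Z'\cup\gamma)$. Thus $\gamma$ screens $\delta$ from $\beta$ given $Z'$. By induction, $\delta$ and $\beta$ lie in different components of $H_\gamma$, and hence so do $\alpha$ and $\beta$. □

**Proof of Lemma 4.** Delete every arrow that lies on no trek between observed nodes. Suppose that some ancestor $c$ of $\gamma$ still has two parents $p$ and $q$.

The arrow $p\to c$ lies on such a trek, so there is a trek from an observed node $\alpha$ that ends with $p\to c$. Likewise, there is one from an observed node $\beta$ that ends with $q\to c$. These two treks and the directed path from $c$ to $\gamma$ meet only at $c$, as there are no cycles. Hence $\alpha$ and $\beta$ are both joined to $\gamma$ by treks, while their own chain is head to head at $c$. This contradicts the hypothesis.

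So every ancestor of $\gamma$ has at most one parent, and the ancestors form a directed path ending at $\gamma$. Reverse this path. Its nodes still have at most one parent each, $\gamma$ has none, and all other nodes keep their parents. No chain gains or loses a head to head node. □

**Proof of Lemma 5.** We use the following result of Bandelt and Mulder (1986), which holds for all distance-hereditary graphs. Every connected Ptolemaic graph with at least two nodes has a node of degree one or a pair of *twins*, that is, two nodes with the same neighbours apart from each other.

To *cover* an observed node $v$, put a new hidden node $h$ in its place and attach $v$ by the single arrow $h\to v$. This does not change which observed pairs are joined by treks.

We first construct, by induction on $n$, a polytree satisfying R1 with at most $n-1$ hidden nodes. The case $n=1$ is trivial. Otherwise, $H$ has a node $x$ of one of the four kinds below. Take a polytree for the Ptolemaic graph $H-x$, and extend it as follows.

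1. If $x$ is isolated, add it as an isolated node.
2. If $v$ is the only neighbour of $x$, cover $v$ and add $x\to v$. Every longer chain from $x$ is head to head at $v$.
3. If $x$ has an adjacent twin $v$, add $v\to x$. The treks from $x$ reach exactly $v$ and the nodes joined to $v$ by treks.
4. If $x$ has a non-adjacent twin $v$, their common neighbours are pairwise adjacent, since there is no chordless cycle of length four. By Lemma 4, we may assume that $v$ has no parents. Put a new hidden node $h$ in its place and add $v\to h\leftarrow x$. Both $v$ and $x$ are now joined by treks to exactly the observed nodes that $v$ was joined to before, and not to each other.

In each case R1 holds, and at most one hidden node is added. Finally, cover every observed node, which adds $n$ more. □
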